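# Sharp Complexity of Active Manifold Identification for $L_0$ and $L_p$ Regularization Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal methods for $L_0$ and $L_p$ regularized problems reach their final support after a finite number $J$ of iterations. Tao and Zhang proved that $J\le R+\log_{1/q}R$, where $R$ is the normalized initial gap and $q$ is the contraction factor on a fixed support. This estimate is linear in both $R$ and $1/(1-q)$. We prove a more general theorem which, under their convexity hypothesis, is logarithmic in both quantities. It applies to the proximal gradient method (PG), the alternating direction method of multipliers (ADMM) and an accelerated proximal gradient method (APG). It needs no nondegeneracy condition, and it also covers $L_0$ regularized least squares with an arbitrary matrix. We then construct matching examples. These determine the worst-case identification time of PG for the $L_0$ model up to an absolute constant, jointly in the dimension, the condition number, $R$ and $q$, once the dimension exceeds a fixed multiple of the condition number.

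**Keywords:** Active manifold, Identification complexity, Hard thresholding, Error bound, Lower bound

**MSC Classification:** 90C26, 90C60, 65K05

## 1 Introduction

We study the sparse composite model

$$\min_{x\in\mathbb R^n}F(x):=r(x)+\varphi(x),\qquad r(x)=\gamma\sum_{i=1}^n|x_i|^p, \tag{1}$$

where $\gamma>0$, $0\le p<1$, and $\varphi$ is convex with an $L$-Lipschitz gradient. We set $|0|^0=0$, so that $p=0$ gives the $L_0$ model. The active manifold at a point consists of the vectors with the same support. The *identification time* $J$ of an algorithm is the first index from which the support remains constant. From then on the problem is smooth, and Newton-type steps become available [1].

Finite identification is classical under partial smoothness and nondegeneracy [2]. For convex problems, iteration counts were obtained in [3–5], and recently without strict complementarity in [6]. For nonconvex penalties, finite stabilization of supports and signs is proved in [7]. The hybrid methods of [8, 9] identify the support in finite time without nondegeneracy.

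Two quantitative results are closest to ours. Both use the facts that nonzero entries of the iterates have modulus at least some $\nu>0$, and that a merit function $\psi^k$ drops by at least $c_1\|x^{k+1}-x^k\|^2$ per step. Put $R=(\psi^0-\psi^\infty)/(c_1\nu^2)$. For PG with $p=0$ and strongly convex $\varphi$, Lu [10, Theorem 3.4] showed that the support changes at most $R$ times. Under a margin condition, he bounded $J$ by $\kappa R$ times a logarithm, where $\kappa$ is the condition number. Tao and Zhang [11, Theorem 2] assumed instead that $\psi^k-\psi^\infty$ contracts by a factor $q$ whenever the support is unchanged. They proved

$$J\le R+\log_{1/q}R \tag{2}$$

and applied this to PG, ADMM and APG with strongly convex $\varphi$.

Both terms of (2) can be large on a small, well-conditioned problem. The gap $R$ grows quadratically with the distance to the starting point. The factor $q$ depends on the run, and it approaches one when the iterates slow down on a support that they later leave. This raises two questions.

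**Q1:** *Can the linear dependence on $R$ and $1/(1-q)$ be reduced for the same algorithms and models?*

**Q2:** *What is the exact order of the worst-case identification time?*

**Contributions.** For $m,h>0$ define

$$\Phi(m,h):=\int_0^m\log\Big(1+\frac ht\Big)dt=m\log\Big(1+\frac hm\Big)+h\log\Big(1+\frac mh\Big).$$

Theorem 1 is an abstract bound that contains (2) as a special case. Let $s$ be the size of the final support, and let $\kappa$ be the condition number defined in Section 2. For PG, ADMM and APG the theorem yields

$$J=O\big(\kappa\log(eR)+m+\kappa\,\Phi(m,h)\big),\qquad m=\min\{R,\,n+\kappa s\},\quad h=\max\Big\{1,\frac1{\kappa(1-q)}\Big\}. \tag{3}$$

In particular,

$$J=O\Big(\kappa\log(eR)+\kappa(n+\kappa s)\log\frac e{1-q}\Big), \tag{4}$$

which answers Q1. The support changes only $O(\kappa\log(eR)+n+\kappa s)$ times, whatever the value of $q$. Under Lu's margin condition, the factor $R$ in his bound can be replaced by $m$ (Corollary 2).

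Theorem 3 answers Q2 for PG. For $p=0$ and $n$ at least a fixed multiple of $\kappa$, the bound (3) with $s=n$ is attained up to an absolute constant. For each $0<p<1$ it is attained at a fixed condition number.

**Organization.** Section 2 collects the preliminaries, and Section 3 proves the abstract theorem. Section 4 establishes an error bound for (1), which Section 5 applies to the three algorithms. Section 6 contains the lower bounds, and Section 7 concludes.

## 2 Preliminaries and Notation

We write $I(x)$ for the support of $x$, and we use $\operatorname{sign}(0)=0$ and $\log_+=\max\{\log,0\}$. The notation $A\asymp B$ means that $A/B$ lies between two positive constants.

The function $\Phi$ increases in each argument and is homogeneous of degree one. Multiplying its arguments by constants therefore changes it by at most a constant factor. Moreover,

$$\Phi(m,h)\le m\big(1+\log(1+h/m)\big). \tag{5}$$

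We use the standard inequalities [12, Theorem 2.1.5]

$$0\le\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\le\tfrac L2\|x-y\|^2, \tag{6}$$

$$\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le L\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle. \tag{7}$$

By (7), the map $x\mapsto x-\nabla\varphi(x)/c$ is nonexpansive for $c\ge L/2$.

For $c>0$, let $\operatorname{Prox}_{r/c}(z)=\arg\min_x\{r(x)+\frac c2\|x-z\|^2\}$, and put

$$\nu=\Big(\frac{2\gamma(1-p)}c\Big)^{1/(2-p)},\qquad \mu=\frac{2-p}{2(1-p)}\,\nu .$$

**Lemma 1** ([13]; see also [11, Lemmas 2 and 3]). *The map $\operatorname{Prox}_{r/c}$ acts coordinatewise. At a scalar $z$, its value is $0$ if $|z|<\mu$, and $\{0,\nu\operatorname{sign}z\}$ if $|z|=\mu$. If $|z|>\mu$, its value is $t\operatorname{sign}z$, where $t>\nu$ is the unique solution of $t+(\gamma p/c)t^{p-1}=|z|$.*

We call the case $|z|=\mu$ a *tie*. Let $\mathcal X_\nu$ be the set of vectors whose nonzero entries have modulus at least $\nu$. Every proximal point lies in $\mathcal X_\nu$, and two points of $\mathcal X_\nu$ with different sign vectors are at least $\nu$ apart. The definition of $\nu$ gives

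$$\gamma(1-p)\nu^p=\frac{c\nu^2}2,\qquad \gamma p(1-p)t^{p-2}\le\frac{cp}2\quad(t\ge\nu). \tag{8}$$

From Section 4 on, we assume that one of the following holds for some $\sigma\in(0,c]$, and we set $\kappa=c/\sigma$.

- **(S1)** $\varphi$ is strongly convex with modulus $\sigma+cp/2$.
- **(S2)** $p=0$, and $\varphi(x)-\varphi(y)\le\|\nabla_\Lambda\varphi(x)\|^2/(2\sigma)$ for every index set $\Lambda$ and all $x,y$ supported in $\Lambda$.

Since $cp/2=\gamma p(1-p)\nu^{p-2}$, condition (S1) is the convexity hypothesis of [11, Theorems 6, 9 and 11]. Condition (S2) is the Polyak–Łojasiewicz inequality [14] on coordinate subspaces. It holds for $\varphi(x)=\frac12\|Ax-b\|^2$ with any $A\neq0$, provided $\sigma$ is at most every positive eigenvalue of every matrix $A_\Lambda^\top A_\Lambda$.

## 3 A Refined Framework for the Complexity of Identification

Consider iterates $x^k$ and merit values $\psi^k$, $k\ge0$. Step $k$ is *stable* if $\operatorname{sign}x^{k+1}=\operatorname{sign}x^k$, and it is a *switch* otherwise. We make four assumptions.

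**(B-i) (Descent)** The values $\psi^k$ have a finite limit $\psi^\infty$, and $\psi^k-\psi^{k+1}\ge c_1\|x^{k+1}-x^k\|^2$ with $c_1>0$.

**(B-ii) (Separation from zero)** $x^k\in\mathcal X_\nu$ for all $k$. If $x^0\notin\mathcal X_\nu$, we discard it, at the cost of one iteration.

Define

$$e_k=\frac{\psi^k-\psi^\infty}{c_1\nu^2},\qquad d_k=e_k-e_{k+1},\qquad R=e_0 .$$

Every switch has $d_k\ge1$, so there are finitely many switches. If $R<1$ there are none, so we assume $R\ge1$.

**(B-iii) (Contraction)** There is $q\in(0,1)$ such that $d_k\ge(1-q)e_k$ at every stable step.

**(B-iv) (Error bound with a defect)** There are $K>0$ and $M\ge1$ such that

- (a) $e_{k+1}-e_l\le Kd_k$ whenever $l>k$ and the steps $k,\dots,l-1$ are stable;
- (b) $e_{k+1}\le Kd_k+M$ for all $k$.

The first three assumptions come from [11]. The fourth is no restriction, since the others imply it with $K=q/(1-q)$ and $M=R$. The improvement comes from Section 4, where $K$ and $M$ are chosen independently of $q$ and $R$.

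**Theorem 1.** *Assume (B-i)–(B-iv), and set*

$$k_0=\Big\lceil(K+1)\log_+\frac RM\Big\rceil,\qquad m_0=\min\{R,2M\},\qquad h_0=\max\Big\{1,\frac1{K(1-q)}\Big\}.$$

*Then there are at most $k_0+m_0$ switches, and*

$$J\le k_0+m_0+\min\big\{\log_{1/q}m_0,\ (2K+1)\,\Phi(m_0,h_0)\big\}. \tag{9}$$

*The count of switches does not use (B-iii). The bound (9) uses it only at stable steps $k<J$ with $e_k\le m_0$.*

Taking $M=R$ and the first entry of the minimum gives exactly (2).

*Proof.* **Step 1: the initial phase.** Condition (B-iv)(b) is equivalent to

$$e_{k+1}-M\le\frac K{K+1}(e_k-M).$$

Hence $e_{k_0}\le m_0$, and at most $m_0$ switches occur from step $k_0$ on.

We may assume $J>k_0$. It remains to count the stable steps among $k_0,\dots,J-1$. Step $J-1$ is a switch, so $e_{J-1}\ge1$. By (B-iii), the count is at most $\log_{1/q}m_0$. We now prove the second estimate.

**Step 2: one run of stable steps.** Let $l-t,\dots,l-1$ be a maximal run of stable steps in this range. Then step $l$ is a switch. Put $a=e_l\ge1$ and $w=e_{l-t}-e_l$. For $k$ in the run, (B-iv)(a) and (B-iii) give

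$$d_k\ge\frac{e_{k+1}-a}K,\qquad d_k\ge\frac a{Kh_0}.$$

Averaging these inequalities, we see that $f_k=e_k-a+a/h_0$ satisfies $f_k\ge(1+\frac1{2K})f_{k+1}$. Since $f_l=a/h_0$ and $\log(1+\frac1{2K})\ge\frac1{2K+1}$,

$$t\le(2K+1)\log(1+h_0w/a). \tag{10}$$

**Step 3: summing over the runs.** We claim that

$$\log(1+h_0w/a)\le\int_{a-1}^{a+w}\log(1+h_0/u)\,du . \tag{11}$$

For $w\le1$, the integral over $[a-1,a]$ already suffices. For $w\ge1$, the integral over $[a-1,a+w-1]$ suffices. Indeed, it does so at $w=1$, and its derivative in $w$ is

$$\log\Big(1+\frac{h_0}{a+w-1}\Big)\ge\frac{h_0}{a+w-1+h_0}\ge\frac{h_0}{a+h_0w},$$

because $(h_0-1)(w-1)\ge0$. The last expression is the derivative of the left side of (11). This proves the claim.

The interval $[a-1,a+w]$ lies in $[e_{l+1},e_{l-t}]$. The intervals belonging to different runs therefore have disjoint interiors and lie in $[0,m_0]$. By (10) and (11), the runs have total length at most $(2K+1)\Phi(m_0,h_0)$. ∎

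## 4 An Error Bound for $L_0$ and $L_p$ Regularization Models

Kurdyka–Łojasiewicz inequalities for sparse models, such as those in [15], are local. The next inequality is global, and it pays a fixed price for each coordinate whose sign is wrong. Related ideas are the comparison of two supports in analyses of hard thresholding [16], and linear convergence up to a tolerance [17].

**Proposition 1.** *Assume (S1) or (S2). Let $x\in\operatorname{Prox}_{r/c}(z)$, $\xi=\nabla\varphi(x)+c(z-x)$ and $y\in\mathcal X_\nu$. Let $n_1$ count the indices with $x_i=0\ne y_i$, and let $n_2$ count those with $x_i\neq0$ and $\operatorname{sign}y_i\ne\operatorname{sign}x_i$. Then*

$$F(x)-F(y)\le\frac{\|\xi\|^2}\sigma+c\nu^2\Big(\kappa n_1+\frac{n_2}2\Big).$$

*Proof.* Put $g=c(z-x)$. By Lemma 1, $|g_i|\le c\mu$ if $x_i=0$, and $g_i=\gamma p|x_i|^{p-1}\operatorname{sign}x_i$ otherwise.

Assume (S1). Strong convexity and the inequality $\langle\xi,x-y\rangle\le\|\xi\|^2/\sigma+\frac\sigma4\|x-y\|^2$ give $F(x)-F(y)\le\|\xi\|^2/\sigma+\sum_iT_i$, where

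$$T_i=\gamma|x_i|^p-\gamma|y_i|^p+g_i(y_i-x_i)-\frac{cp+\sigma}4(x_i-y_i)^2 .$$

*Case (a): the signs agree.* If both entries vanish, then $T_i=0$. Otherwise, Taylor's formula and (8) give $T_i\le0$.

*Case (b): $x_i=0\ne y_i$.* The function $f(t)=c\mu t-\gamma t^p$ satisfies $f(\nu)=c\nu^2/2$, $f'(\nu)=c\nu$, and $f''\le cp/2$ on $[\nu,\infty)$. Hence $f(t)\le c\nu t+cpt^2/4$ on that interval. With $t=|y_i|$,

$$T_i\le c\nu t-\sigma t^2/4\le\kappa c\nu^2 .$$

*Case (c): $x_i\ne0$ and the signs differ.* Then $g_iy_i\le0$ and $|x_i-y_i|\ge|x_i|$. With $t=|x_i|/\nu$, (8) gives

$$T_i\le\frac{c\nu^2}2\Big(t^p-\frac p2t^2\Big)\le\frac{c\nu^2}2,$$

since $t^p\le1-\frac p2+\frac p2t^2$. Summing over $i$ proves the claim under (S1).

Assume (S2), and take $\Lambda=I(x)\cup I(y)$. Here $\mu=\nu$ and $g$ vanishes on $I(x)$. Thus

$$\varphi(x)-\varphi(y)\le\frac{\|\xi_\Lambda-g_\Lambda\|^2}{2\sigma}\le\frac{\|\xi\|^2+c^2\nu^2n_1}\sigma .$$

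Adding $r(x)-r(y)\le\gamma n_2=c\nu^2n_2/2$ completes the proof. ∎

As a result, (B-iv) follows from descent and relative error conditions of the type used in [18].

**Theorem 2.** *Assume (S1) or (S2). Let $x^0\in\mathcal X_\nu$ and $x^{k+1}\in\operatorname{Prox}_{r/c}(z^k)$. Put $\xi^{k+1}=\nabla\varphi(x^{k+1})+c(z^k-x^{k+1})$ and $\Delta_k=\psi^k-\psi^{k+1}$. Suppose that, for some $c_1,b_2>0$, $b_1\ge0$ and all $k$,*

$$c_1\|x^{k+1}-x^k\|^2\le\Delta_k,\qquad0\le\psi^{k+1}-F(x^{k+1})\le b_1\Delta_k,\qquad\|\xi^{k+1}\|^2\le b_2c\,\Delta_k. \tag{12}$$

*Then $x^k$ converges to a critical point $x^\infty$ of $F$. Conditions (B-i), (B-ii) and (B-iv) hold with*

$$K=b_1+b_2\kappa,\qquad M=1+\frac c{c_1}\Big(\kappa s+\frac n2\Big),\qquad s=|I(x^\infty)|.$$

*There are $O(\kappa\log(eR)+n+\kappa s)$ switches, and (3) and (4) hold for every $q$ that satisfies (B-iii). The implied constants depend only on $b_1$, $b_2$ and $c/c_1$.*

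*Proof.* The function $F$ is bounded below, so (B-i) and (B-ii) hold. The sign vector is therefore eventually constant. Let $s$ be the size of its support. For $l\ge k+1$, apply Proposition 1 to $x^{k+1}$ and $x^l$. By (12),

$$\psi^{k+1}-\psi^l\le b_1\Delta_k+F(x^{k+1})-F(x^l)\le K\Delta_k+c\nu^2(\kappa n_1+n_2/2).$$

If the signs agree, then $n_1=n_2=0$, which proves (B-iv)(a). For large $l$ we have $n_1\le s$ and $n_2\le n$. Letting $l\to\infty$ proves (B-iv)(b).

After the last switch, letting $l\to\infty$ in (B-iv)(a) gives

$$e_k\le(K+1)d_k. \tag{13}$$

Thus $e_k$ and the step lengths decay geometrically. The iterates converge to a point $x^\infty$ with the eventual sign vector, and $F(x^k)\to F(x^\infty)$. Since $\xi^k$ lies in the limiting subdifferential $\partial F(x^k)$ and tends to zero, $x^\infty$ is critical.

Finally, apply Theorem 1 with $K$ enlarged to $(1+b_1+b_2)\kappa$. Then $h_0\le h$ and $m_0=O(m)$. This gives the count of switches and (3), and (4) follows from (5). ∎

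**Remark 1.** By (13), condition (B-iii) holds for some $q<1$ as soon as $d_k>0$ before the last switch. For the three methods below, $d_k=0$ means that a fixed point has been reached, and the method can be stopped. The existence of $q$ is therefore not a nondegeneracy assumption.

## 5 Applications to Specific Algorithms

We now verify (12) for the three methods of [11], allowing the merit functions used there. The quantities $R$ and $q$ then have the same meaning as in (2). Throughout, (S1) or (S2) holds and $v^k=x^{k+1}-x^k$.

### 5.1 Proximal Gradient Method

This method, called the projection gradient method in [11], is

$$x^{k+1}\in\operatorname{Prox}_{r/\alpha}\big(x^k-\nabla\varphi(x^k)/\alpha\big).$$

**Corollary 1.** *If $\alpha>L$, Theorem 2 applies with $c=\alpha$, $\psi^k=F(x^k)$, $c_1=(\alpha-L)/2$, $b_1=0$ and $b_2=\alpha/c_1$.*

*Proof.* Compare $x^{k+1}$ with $x^k$ in the proximal subproblem and use (6). This gives $\Delta_k\ge c_1\|v^k\|^2$. Also $\xi^{k+1}=\nabla\varphi(x^{k+1})-\nabla\varphi(x^k)-\alpha v^k$, so nonexpansiveness gives $\|\xi^{k+1}\|\le\alpha\|v^k\|$. ∎

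**Remark 2.** The range $L/2<\alpha\le L$ is also admitted in [11]. Our proof applies there to any run that satisfies (B-i), but descent is no longer automatic. For $p=0$, $\alpha=1$, $\gamma=\frac12$ and $\varphi(x)=\frac34(x-\frac45)^2$, the iterates started at $0$ alternate between $0$ and $\frac65$.

Under Lu's margin condition, $q$ can be eliminated. Let $x^\Lambda$ minimize $\varphi$ over the vectors supported in $\Lambda$, and put $z^\Lambda=x^\Lambda-\nabla\varphi(x^\Lambda)/\alpha$.

**Corollary 2.** *Let $p=0$ and $\alpha>L$, and assume (S1). Suppose that $\big||z_i^\Lambda|-\nu\big|\ge\delta\nu$ for all $\Lambda$ and $i$, where $0<\delta\le1$. Then, with a constant depending only on $\alpha/L$,*

$$J=O\Big(\kappa\log(eR)+\kappa\min\{R,\,n+\kappa s\}\log\frac{e\kappa}\delta\Big).$$

*Proof.* Let $k<J$ be a stable step with support $\Lambda$, and suppose that $\|x^k-x^\Lambda\|<\delta\nu$. By nonexpansiveness, a PG step selects the same support at every point of the open ball of radius $\delta\nu$ about $x^\Lambda$. That support is $\Lambda$, because step $k$ is stable. Since $z^\Lambda$ and $x^\Lambda$ agree on $\Lambda$, the step maps the ball into itself. The support then never changes again, contradicting $k<J$.

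Hence $\|v^k\|=\|\nabla_\Lambda\varphi(x^k)\|/\alpha\ge\delta\nu/\kappa$, and so $d_k\ge\delta^2/\kappa^2$. Apply Theorem 1 with $1-q=\delta^2/(\kappa^2m_0)$, and use (5). ∎

### 5.2 Alternating Direction Method of Multipliers

The iteration is

$$x^{k+1}\in\operatorname{Prox}_{r/\beta}(y^k-\lambda^k/\beta),\quad y^{k+1}=\operatorname{Prox}_{\varphi/\beta}(x^{k+1}+\lambda^k/\beta),\quad\lambda^{k+1}=\lambda^k+\beta(x^{k+1}-y^{k+1}).$$

After one iteration we have $\lambda^k=\nabla\varphi(y^k)$ and $x^k\in\mathcal X_\nu$. We start counting there.

**Corollary 3.** *Let $\beta\ge2L$, $0<\eta\le\beta/8$ and $\psi^k=F(x^k)+(\frac\beta2+\eta)\|x^k-y^k\|^2$. Then Theorem 2 applies with $c=\beta$, $c_1=\eta/2$, $b_1=1$ and $b_2=8$.*

The merit function of [11, Remark 4] has this form, with $\eta\le3L/16$.

*Proof.* Put $w^k=x^k-y^k$ and $a=x^{k+1}-y^k$. Comparing $x^{k+1}$ with $x^k$ in the subproblem, and using both sides of (6) at $y^k$, gives

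$$F(x^{k+1})+\tfrac{\beta-L}2\|a\|^2\le F(x^k)+\tfrac\beta2\|w^k\|^2 .$$

We have $\beta w^{k+1}=\nabla\varphi(y^{k+1})-\nabla\varphi(y^k)$ and $y^{k+1}-y^k=a-w^{k+1}$. By (7), $\langle w^{k+1},a\rangle\ge3\|w^{k+1}\|^2$. Therefore $(\frac\beta2+\eta)\|w^{k+1}\|^2\le\frac{5\beta}{72}\|a\|^2$, and

$$\Delta_k\ge\eta\|w^k\|^2+\tfrac\beta8\|a\|^2 .$$

Now (12) follows, because $v^k=a-w^k$ and $\|\xi^{k+1}\|=\|\nabla\varphi(x^{k+1})-\nabla\varphi(y^k)-\beta a\|\le\beta\|a\|$. ∎

### 5.3 Accelerated Proximal Gradient Method

With $0\le\beta_k\le\bar\beta<1$, the iteration is

$$y^k=x^k+\beta_kv^{k-1},\qquad x^{k+1}\in\operatorname{Prox}_{r/\alpha}\big(x^k-\nabla\varphi(y^k)/\alpha\big).$$

**Corollary 4.** *Suppose that $\hat c:=\frac14\big(\alpha-2L(1+\bar\beta^2)\big)>0$, and let $\psi^k=F(x^k)+(\hat c+L\bar\beta^2)\|v^{k-1}\|^2$. Then Theorem 2 applies with $c=\alpha$, $c_1=\hat c$, $b_1=\alpha/\hat c$ and $b_2=2\alpha/\hat c$.*

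*Proof.* As in [11, (29)], the subproblem and (6) give

$$F(x^{k+1})+\tfrac\alpha2\|v^k\|^2\le F(x^k)+\tfrac L2\|x^{k+1}-y^k\|^2\le F(x^k)+L\|v^k\|^2+L\bar\beta^2\|v^{k-1}\|^2 .$$

Thus $\Delta_k\ge\hat c(\|v^k\|^2+\|v^{k-1}\|^2)$. Since $\hat c+L\bar\beta^2\le\alpha$ and $\|\xi^{k+1}\|\le\alpha\|v^k\|+L\|v^{k-1}\|$, (12) follows. ∎

## 6 Optimality of the Complexity Bound

We consider PG with $\alpha=2L$, normalized so that $\alpha=1$, $L=\frac12$ and $\gamma=\frac1{2(1-p)}$. Then

$$\nu=1,\qquad K=4\kappa,\qquad e_k=4\big(F(x^k)-F(x^\infty)\big),\qquad d_k\ge\|v^k\|^2 .$$

Let $J_p^*(n,\kappa,R,q)$ be the supremum of $J$ over all pairs $(\varphi,x^0)$ such that:

- $\varphi:\mathbb R^n\to\mathbb R$ is semialgebraic, has a $\frac12$-Lipschitz gradient, and satisfies (S1) with $\sigma=1/\kappa$;
- $x^0\in\mathcal X_1$, $e_0\le R$, and no tie occurs along the run;
- $e_{k+1}\le qe_k$ at every step that preserves the support.

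These runs satisfy all the assumptions of [11, Theorem 2]. In this section,

$$m=\min\{R,\kappa n\},\qquad h=\frac1{\kappa(1-q)}.$$

**Theorem 3.** *(i) There is an absolute constant $C_0$ such that, whenever $\kappa,R,h\ge C_0$ and $n\ge C_0\kappa$,*

$$J_0^*(n,\kappa,R,q)\asymp\kappa\log R+m+\kappa\,\Phi(m,h),$$

*with absolute implied constants.*

*(ii) Let $0\le p<1$ and $\kappa=8/(1-p)$. The same relation holds for $J_p^*$ whenever $n\ge2$ and $R,h\ge C_p$. Here $C_p$ and the implied constants depend only on $p$.*

The upper bounds follow from Corollary 1. For the lower bounds, we hold coordinates at zero by ties and release them at prescribed times. A small perturbation then removes the ties. Coordinates stuck at zero that store a large objective gap also appear in the fixed-point example of [19, Lemma D.1]. Here we use the stored gap to pay for repeated support changes.

### 6.1 Release Times and Removal of Ties

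**Lemma 2.** *Let $N\ge2$ be an integer, $0<\rho<1$ and $\omega\ge3$. There are integers $0=t_1<\dots<t_N=T$, called release times, with the following properties. Put*

$$j_k=\#\{i:t_i\ge k\},\qquad S_k=\sum_{t_i<k}\rho^{\,k-t_i}.$$

*Then $S_k\ge j_k/\omega$ whenever $k$ is not a release time, and*

$$T+1\ge\max\Big\{N,\ \frac{\Phi(N,\omega)}{6\log(1/\rho)}\Big\}.$$

*Proof.* Proceed recursively, with $j_k$ equal to $N$ minus the number of earlier releases. Declare $k$ a release time exactly when $S_k<j_k/\omega$. Since $S_k$ decays between releases, exactly $N$ releases occur.

We have $S_1=\rho$. At each later release, $S_{k+1}=\rho(S_k+1)\ge\rho S_k(1+\omega/j_k)$. At all other times, $S_{k+1}=\rho S_k$. Hence

$$\rho^{T+1}\prod_{j=1}^{N-1}(1+\omega/j)\le S_{T+1}\le\rho(1+1/\omega)\le\tfrac43\rho .$$

Let $\Sigma=\sum_{j=1}^{N-1}\log(1+\omega/j)$, so that $\Sigma\ge\log4$. The last display gives $T\log(1/\rho)\ge\Sigma/2$. By (5), $\Phi(N,\omega)\le\Phi(1,\omega)+\Sigma\le3\Sigma$. ∎

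Fix a piecewise polynomial $C^2$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac18]$ and $0$ on $[\frac14,\infty)$.

**Lemma 3.** *Let $h\ge10$. Let $\varphi$ be semialgebraic, satisfy (S1) with $\sigma=2/\kappa$, and have a gradient with Lipschitz constant less than $\frac12$. Consider a nonnegative PG sequence with $x^0=0$, with finitely many ties, and with $v^k\ne0$ for all $k$. Suppose that $e_0\le R/2$ and that*

$$d_k\ge2(1-q)e_k\quad\text{at every stable step }k<J. \tag{14}$$

*Then $J_p^*(n,\kappa,R,q)\ge J$.*

*Proof.* For a nonnegative sequence, the stable steps are exactly those that preserve the support. By (13) and $h\ge10$, inequality (14) also holds for $k\ge J$.

Choose $k_1$ such that no tie occurs at any step $k\ge k_1$. Obtain $\tilde x^k$ from $x^k$ by replacing each entry equal to $1$ with $1+\varepsilon$. This affects only indices $k\le k_1$.

For $k\le k_1$, let $z^k=x^k-\nabla\varphi(x^k)$ and define $\tilde z^k$ as follows. If $t=\tilde x_i^{k+1}>0$, put $\tilde z_i^k=t+\gamma pt^{p-1}$. Otherwise put $\tilde z_i^k=(1-\varepsilon)z_i^k$. By Lemma 1, $\operatorname{Prox}_r(\tilde z^k)=\{\tilde x^{k+1}\}$, and

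$$w^k:=\tilde x^k-\tilde z^k-\nabla\varphi(\tilde x^k)=O(\varepsilon).$$

The sequence $x^k$ converges, and $F(x^k)$ decreases strictly to $F(x^\infty)$. So there is $r_0>0$ such that each of $x^0,\dots,x^{k_1}$ is at distance at least $r_0$ from every other iterate. Set

$$\tilde\varphi(x)=\varphi(x)+\sum_{k\le k_1}\langle w^k,x-\tilde x^k\rangle\,\chi\big(\|x-\tilde x^k\|/r_0\big).$$

For small $\varepsilon$, the sequence $\tilde x^k$ is the PG sequence of $\tilde\varphi$. It has no ties and has the same supports as $x^k$. The added term has Hessian $O(\varepsilon)$. Only finitely many objective values change, each by $O(\varepsilon)$. The slack in the hypotheses therefore makes $(\tilde\varphi,0)$ admissible for small $\varepsilon$. ∎

### 6.2 Proof of Theorem 3(i)

It suffices to attain $\kappa\log R$ and $m+\kappa\Phi(m,h)$ on separate instances. Unused coordinates start at zero and carry the term $x_i^2/8$.

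For the first instance, take $\varphi(x)=(x+\sqrt\kappa)^2/(2\kappa)$ in one variable. Start slightly below $\sqrt{\kappa R/2}-\sqrt\kappa$, avoiding the countably many values that lead to a tie. The quantity $x^k+\sqrt\kappa$ is multiplied by $1-1/\kappa$ at each step, until the iterate is thresholded to $0$, where it stays. While $x^k>0$, we have $e_k=4\varphi(x^k)$. Hence $e_0\le R$, the contraction factor is $(1-1/\kappa)^2\le q$, and $J\asymp\kappa\log R$.

The second instance is built in four steps.

**Step 1: the function.** Let $\tau=\lfloor\kappa/4\rfloor\ge34^2$ and $G=8\tau$. Let $b$ be a large absolute integer, fixed below, and put $\Gamma=b+280$. Define

$$N_0=\Big\lfloor\min\Big\{\frac R{2\Gamma},\frac{nG}{2b}\Big\}\Big\rfloor .$$

If $N_0\le G$, put $E=1$ and $N=N_0$. Otherwise put $E=\lfloor N_0/G\rfloor$ and $N=EG$. In both cases $N\asymp m$.

The variable is $x=(u,y)$. The vector $u$ consists of $E-1$ blocks of $b$ coordinates. The entries of $y$ are called *gates*. There is one group of $\min\{N,G\}$ gates for each residue modulo $4$ that occurs among $1,\dots,E$. Group indices are read modulo $4$, and $g(i)$ denotes the group of gate $i$. In total we use at most $b(E-1)+4G\le n$ coordinates.

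For $1\le l<E$, let $P_l$ equal $\tau$ on the first $l$ blocks and $0$ on the others. Put $D=\tau\sqrt b$. The balls $\mathcal B_l$ of radius $D/4$ about the points $P_l$ are disjoint. Define

$$A_g(u)=\sum_{l\equiv g+2\ (\mathrm{mod}\ 4)}\chi\big(\|u-P_l\|/D\big)\in[0,1].$$

Let $H(t)=\int_t^\infty\min\{1,(2-\theta)_+\}\,d\theta$. Then $H'=-1$ on $(-\infty,1]$, $H=0$ on $[2,\infty)$, $H(0)=\frac32$, and $0\le H''\le1$ almost everywhere. Set

$$W(a,t)=\frac{(t+\sqrt\tau)^2}{2\tau}+2H\Big(\frac t{\sqrt\tau}+2a\Big)+8\big(1-\tau^{-1/2}\big)H\Big(\frac t8+2a\Big),$$

$$\varphi(u,y)=\frac{\|u-\tau\mathbf 1\|^2}{2\tau}+\sum_iW\big(A_{g(i)}(u),y_i\big).$$

This function is nonnegative and semialgebraic, and its gradient is locally Lipschitz.

At almost every point, the second derivative of $\varphi$ in a direction $(\dot u,\dot y)$ is

$$\frac{\|\dot u\|^2+\|\dot y\|^2}\tau+Q+\sum_i\partial_aW\cdot\nabla^2A_{g(i)}[\dot u,\dot u].$$

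Here $Q$ collects the terms that contain $H''$, and

$$0\le Q\le\Big(\frac4\tau+\frac14\Big)\|\dot y\|^2+80\sum_i\langle\nabla A_{g(i)},\dot u\rangle^2 .$$

We have $|\partial_aW|\le20$, $\|\nabla A_g\|=O(1/D)$ and $\|\nabla^2A_g\|=O(1/D^2)$. At any point, at most $G$ gates contribute to the two sums. Both sums are therefore $O(\|\dot u\|^2/(b\tau))$. For large $b$, it follows that $\varphi$ is strongly convex with modulus $\frac1{2\tau}\ge\frac2\kappa$ and has a $\frac13$-Lipschitz gradient.

On $\mathcal B_l$, each $\nabla A_g$ is a multiple of $u-P_l$ with coefficient $O(1/D^2)$. Enlarging $b$ if necessary, we obtain

$$\nabla_u\varphi=\frac{u-\tau\mathbf 1}\tau+\frac\zeta\tau(u-P_l)\quad\text{on }\mathcal B_l,\qquad|\zeta|\le\tfrac12, \tag{15}$$

where $\zeta$ is a scalar depending on $(u,y)$. Outside the balls, the last term is absent. This fixes $b$.

**Step 2: the motion of single coordinates.** The coordinates within a block will remain equal. Let $t\in[0,\tau]$ be their common value, and suppose that $u\in\mathcal B_l$. Then $t\ge3\tau/4$ for each of the first $l$ blocks, and $t\le\tau/4$ for the others. In both cases, the corresponding entry of $u-P_l$ has modulus at most $\min\{t,\tau-t\}$. By (15), the following holds wherever $u$ lies.

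- **(U)** A block at zero is at a tie, so it may stay at zero or move to $1$. From the step at which it moves, $\tau-t$ is multiplied at each step by a factor in $[1-\frac3{2\tau},1-\frac1{2\tau}]$.

Now consider a gate with value $t\in[0,\sqrt\tau]$, and let $a=A_{g(i)}(u)$. Its gradient increment $V=-\partial_tW$ is nonincreasing in $a$, and

$$V(0,t)=\frac{\sqrt\tau-t}\tau+\big(1-\tau^{-1/2}\big)|H'(t/8)|\le1,\qquad V(1,t)=-\frac{t+\sqrt\tau}\tau .$$

The map $t\mapsto t+V(0,t)$ is increasing and fixes $\sqrt\tau$. Hence $t+V(a,t)\in[-\tau^{-1/2},\sqrt\tau]$. All gates therefore remain in $[0,\sqrt\tau]$, where $0\le W\le17$. We record three consequences.

- **(Y1)** A gate at zero may always stay there. If $a=0$, it may instead move to $1$.
- **(Y2)** If $a=1$ for $\tau$ consecutive steps, the gate becomes zero. There is no tie at zero while $a=1$.
- **(Y3)** Suppose a gate moves from $0$ to $1$ at step $k'$, and $a=0$ through step $k>k'$. Then it increases at step $k$ by at least $(1-1/\tau)^{k-k'}/(2\sqrt\tau)$.

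To check (Y3), note that a step from $t<16$ ends below $17$, while a step from $t\ge16$ multiplies $\sqrt\tau-t$ by $1-1/\tau$. At time $k$, therefore, $\sqrt\tau-t\ge(\sqrt\tau-17)(1-1/\tau)^{k-k'}$. Now use $\sqrt\tau\ge34$ and the formula for $V(0,t)$.

**Step 3: the run.** Apply Lemma 2 with

$$\rho=(1-1/\tau)^2,\qquad\omega=\frac1{18\Gamma\tau(1-q)}\asymp h .$$

Its hypotheses hold when $C_0$ is large. For $1\le l\le E$, *epoch* $l$ begins at step $t_{(l-1)G+1}$ and lasts until the next epoch begins. The last epoch never ends. Every epoch thus has at least $G=8\tau$ steps.

Start at $x^0=0$. At each release time in epoch $l$, move one gate of group $l$ from $0$ to $1$. At the first step of epoch $l<E$, also move block $l$ from $0$ to $1$. Resolve every other tie in favor of zero. We check that these moves are available.

During epoch $l$, the blocks of index greater than $l$ vanish. By (U), those of index less than $l$ exceed $3\tau/4$. So $u$ lies in no ball other than $\mathcal B_{l-1}$ or $\mathcal B_l$, and

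$$A_l(u)=A_{l-1}(u)=0\quad\text{throughout epoch }l. \tag{16}$$

Once $6\tau$ steps of epoch $l<E$ have passed, (U) gives

$$\|u-P_l\|^2\le D^2\sum_{i\ge0}e^{-6-8i}<D^2/64 .$$

Hence $A_{l+2}(u)=1$ for the rest of the epoch, and forever if $l=E-1$. By (Y2), group $l+2$ is zero at the end of epoch $l$. It stays zero until epoch $l+2$. Each group is therefore zero when its epoch begins, and (16) and (Y1) make all the releases available.

In the last epoch, every $A_g(u)$ is constant and equals $0$ or $1$. No coordinate leaves the support during that epoch. After step $T$, the only zero gates have $a=1$, so no further ties occur. Consequently $J=T+1$. Since $\log(1/\rho)\le4/\tau$, Lemma 2 gives

$$J\ge\max\{N,\ \tau\Phi(N,\omega)/24\}. \tag{17}$$

**Step 4: the contraction factor.** The last $G$ releases before time $k$, or all of them if there are fewer, belong to the current or the preceding epoch. By (16), property (Y3) applies to their gates. In particular, $v^k\ne0$ for all $k$. Since $t_{i+G}\ge t_i+G$, these releases contribute at least $(1-\rho^G)S_k\ge S_k/2$ to $S_k$. At a stable step, therefore,

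$$d_k\ge\|v^k\|^2\ge\frac{S_k}{8\tau}\ge\frac{j_k}{8\tau\omega}. \tag{18}$$

We next bound the gap. In epoch $l<E$, we have $j_k\ge(E-l)G$, and (U) gives $\|u-\tau\mathbf 1\|^2/(2\tau)\le b\tau(E-l)$. The gates contribute at most $4G(17+\frac12)$ to $F$. The penalty on $u$ is at most $F(x^\infty)$, because all blocks are eventually nonzero. Thus

$$e_k\le4b\tau(E-l)+280G\le\Gamma j_k .$$

In the last epoch, $r(x^k)\le r(x^\infty)$. Along the run, $\varphi$ and its gradient now agree with those of a fixed sum of univariate functions, each strongly convex with modulus $1/\tau$. Each of the $j_k$ waiting gates contributes at most $17$ to $\varphi(x^k)-\varphi(x^\infty)$. Each nonzero coordinate contributes at most $\frac\tau2(v_i^k)^2$, and the remaining coordinates contribute nothing.

Combining the two cases, we have $e_0\le\Gamma N\le R/2$, and $e_k\le\Gamma j_k+2\tau d_k$ for all $k$. By (18), every stable step satisfies

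$$e_k\le(8\Gamma\omega+2)\tau d_k\le9\Gamma\omega\tau\,d_k=\frac{d_k}{2(1-q)}.$$

Lemma 3 now applies. By (17), $J_0^*$ is at least a constant multiple of $m+\kappa\Phi(m,h)$. ∎

### 6.3 Proof of Theorem 3(ii)

Let $a=(1+p)/4$. Then $a<\frac12$ and $a-p/2=2/\kappa$. All constants in this proof may depend on $p$.

For the term $\log R$, take $\varphi(x)=\frac a2\|x\|^2$ and start with a single nonzero coordinate. While its value $t$ is at least $1$, the next value lies in $[t/2-\mu,\,(1-a)t]$. Also $e_k\le(1+4\gamma)t^2$ and $d_k\ge a^2t^2$. The contraction condition therefore holds for large $h$. Start slightly below $\sqrt{R/(1+4\gamma)}$, avoiding ties. Then $e_0\le R$ and $J\asymp\log R$.

For the other terms, take $x^0=0$ and

$$\varphi(x)=\frac a2\|x\|^2-\mu\sum_{i\le N}x_i .$$

The first $N$ coordinates are at ties. Release them one at a time according to Lemma 2, with $\rho=\frac14$.

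A released coordinate follows the map $t\mapsto\pi((1-a)t+\mu)$, where $\pi$ is the inverse of $t\mapsto t+\gamma pt^{p-1}$ on $[1,\infty)$. Its first increment is $1$. Since $\pi'\ge1$, each later increment is at least half the preceding one. Thus $v^k\ne0$, no tie occurs after step $T$, and $J=T+1$. At stable steps, $d_k\ge S_k\ge j_k/\omega$.

The problem is separable, and each waiting coordinate contributes the same constant $\Gamma\ge1$ to $e_k$. Applying (13) to each released coordinate separately, we obtain at stable steps

$$e_k\le\Gamma j_k+(4\kappa+1)d_k\le(\Gamma\omega+5\kappa)d_k .$$

Choose

$$N=\min\{n,\lfloor R/(2\Gamma)\rfloor\}\asymp m,\qquad\omega=\frac1{4\Gamma(1-q)}\asymp h.$$

Then $e_0=\Gamma N\le R/2$, and (14) holds for $h\ge20$. Lemmas 2 and 3 complete the proof. ∎

## 7 Conclusion

For PG, ADMM and APG applied to (1) under (S1) or (S2), the identification time grows at most logarithmically in the initial gap and in $1/(1-q)$. The reason is a global error bound whose defect does not depend on the gap. The lower bounds show that the resulting estimate has the correct order for PG. Letting $q\to1$ in them also shows that $J$ cannot be bounded in terms of $n$, $\kappa$ and $R$ alone.

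Our lower bounds concern PG only. They leave open the exact order when $n$ is much smaller than $\kappa$, the sharp dependence on $s$, and the sharp dependence on $\kappa$ for $p>0$ or for quadratic losses.
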